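# Unlabeled Data Make the Fermat-Distance SVM Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan and Zang (2026) classify manifold data by estimating the Fermat distance from a pooled sample, applying multidimensional scaling (MDS) with a large target dimension, and training a linear support vector machine (SVM). They leave open whether this classifier has a risk bound like the one they give for weighted nearest neighbors. We show that, under classical MDS in full dimension, it has none. On every closed manifold of dimension $d\ge14$, for every smooth positive density and every power $\alpha>1$, MDS inflates typical squared distances by a factor of at least $n^{(d-13)/(12d)-o(1)}$, where $n$ is the pooled sample size. Once $n$ exceeds a fixed power of the labeled sample size, the SVM assigns a single label to nearly all unlabeled points with probability at least $1/4-o(1)$, however well the clusters are separated. The cause is the error in estimating the distance, although this error tends to zero uniformly. On the round sphere with $\alpha>2$, the same procedure is consistent when it is given the true distance.

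**Key words**: clusters; first-passage percolation; inconsistency; multidimensional scaling; nuclear norm.

## 1 Introduction

Density-sensitive metrics let a classifier profit from unlabeled data. The unlabeled points reveal where the density is high, and the metric brings points of the same cluster close together. The Fermat distance is a prominent example, since it can be estimated by a shortest-path computation.

Tan and Zang (2026) build two kinds of classifiers on this estimate. For a weighted $k$-nearest neighbors (NN) classifier with $n_\ell$ labels, their Theorem 3 bounds the excess risk within clusters by $\exp(-Cn_\ell/\log n_\ell)$ plus a term that vanishes as the pooled sample size $n$ grows. Their second classifier, FD-SVM, represents the estimated distances by MDS and then fits a linear SVM. They recommend a large target dimension so that the distances are preserved. FD-SVM is the most accurate method in 8 of their 12 real-data settings, and its analysis is the first open problem in their discussion.

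One might expect that, with enough unlabeled data, FD-SVM also behaves like its counterpart based on the true distance. We prove that this expectation fails. In high dimension, most pairs of shortest paths stay far apart, so the estimation errors form a matrix of very high effective rank. Each error is small, but full-dimensional MDS adds their contributions over all coordinates. Our results are the following.

- We bound from below the nuclear norm of every large principal submatrix of the squared estimated distances. For $d\ge14$, the bound shows that the distances after classical MDS diverge polynomially in $n$.
- We deduce that the excess risk of FD-SVM within clusters stays above a constant that does not depend on $n_\ell$. This holds for each individual distribution whose clusters contain both classes. It allows any deterministic cost parameter, as well as cross validation over a fixed grid.
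- We give an example in which the true distance is exactly Euclidean and the oracle classifier is consistent. There, MDS of the estimated distance recovers the true distance with a slowly growing target dimension, and loses it with a large one.

Section 1.1 reviews earlier work, and Section 2 sets up the model and the classifier. Section 3 presents the lower bounds and the example, and Section 4 discusses their scope. The Supplementary Material contains the proofs.

### 1.1 Related Work

The sample Fermat distance is a passage time in Euclidean first-passage percolation (Howard and Newman, 2001). Its consistency was established by Hwang et al. (2016), Groisman et al. (2022) and Fernández et al. (2023), and local polynomial rates were obtained by García Trillos et al. (2024). These works bound the size of the errors from above, whereas we need a lower bound on the spectrum of the error matrix. Our preparatory Lemma 1 follows their localization method.

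MDS on metric measure spaces was developed by Adams et al. (2020), Kroshnin et al. (2022) and Lim and Mémoli (2022). The limiting MDS operator need not be of trace class. Lim and Mémoli (2022) construct an example from Paley graphs, and Ma and Stepanov (2024) prove this for real projective spaces of odd dimension at least three. In those examples the divergence belongs to the limiting space. Ours is produced by estimation, and it occurs even when the limiting operator is positive and of trace class. Guarantees for classical MDS under noise, such as those of Vishwanath and Arias-Castro (2025), concern configurations of fixed dimension.

The closest work on classification is Sonthalia et al. (2021). They show that the error of classical MDS on non-Euclidean input can increase with the target dimension, and they observe a loss of accuracy in experiments. Our passage from large norms to a dominant intercept adapts a known feature of the SVM with high dimension and low sample size (Hall et al., 2005; see also Nakayama, 2026). Here that geometry is created by MDS, while the distribution of the data stays fixed. The main proof combines sprinkling, a standard device in percolation (Ajtai et al., 1982), with the matrix Bernstein inequality (Tropp, 2012).

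## 2 Model and Classifier

### 2.1 Model and Data

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$ with $Y\in\{0,1\}$. Only the first $n_\ell\ge1$ labels are observed, and $n_u=n-n_\ell$. We fix $\alpha>1$ and assume the following.

**(C1)** The covariate $X$ has a smooth positive density $f$ on a smooth, compact, connected submanifold $\mathcal M\subset\mathbb R^D$ of dimension $d\ge2$ without boundary.

Let $\rho$ be the Riemannian distance obtained by multiplying the length element of $\mathcal M$ by $\mu f^{-(\alpha-1)/d}$, where $\mu=\mu_{\alpha,d}$ is the percolation constant. In the normalization of Tan and Zang (2026), the Fermat distance is $d_{\mathcal M,\alpha}=\rho^{1/\alpha}$.

Put $h=n^{-1/d}$. The *cost* of a path $(x_0,\dots,x_l)$ is $h^{1-\alpha}\sum_i\|x_i-x_{i-1}\|^\alpha$. For a finite set $S$ and $x,y\in\mathcal M$, let $\tau_S(x,y)$ be the least cost of a path from $x$ to $y$ whose interior vertices lie in $S$. We write $\tau$ when $S$ is the pooled sample. The estimated Fermat distance is $\hat d_{\mathcal M,\alpha}=\tau^{1/\alpha}$.

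This is the estimator based on the complete graph. By parts (i) and (ii) of Lemma 1, with probability tending to one it coincides with the estimator based on any graph containing the $k$-NN graph, provided $k\ge(\log n)^{d+1}$. Our results therefore also cover the sparse graph with $k\approx n^{1/2}/2$ used in the experiments of Tan and Zang (2026).

Let $\eta(x)=P(Y=1\mid X=x)$, let $Y^*(x)=\mathbb 1\{\eta(x)>1/2\}$, and let $\mathcal T$ be the union of the clusters. The *cluster assumption* states that $|2\eta-1|>\epsilon_0$ on $\mathcal T$ for some $\epsilon_0>0$. For predictions $\hat Y_j$ on the unlabeled sample, the expected excess risk within clusters is
$$
\mathcal E_n=\frac1{n_u}\sum_{j>n_\ell}E\big[\,|2\eta(X_j)-1|\,\mathbb 1\{\hat Y_j\ne Y^*(X_j),\ X_j\in\mathcal T\}\big].
$$

The positive constants $c$ and $C$ do not depend on $n$ or $n_\ell$, and may change from line to line. For a matrix $M$, we write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for its operator, Frobenius and nuclear norms. Its principal submatrix on an index set $A$ is $M_A$.

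### 2.2 The MDS-induced SVM

Define
$$
Q=\big(\hat d_{\mathcal M,\alpha}(X_i,X_j)^2\big)_{i,j\le n},\qquad J=I-n^{-1}\mathbf 1\mathbf 1^\top,\qquad B=-\tfrac12JQJ .
$$
An isometric Euclidean representation exists if and only if $B\succeq0$. Tan and Zang (2026) do not single out an MDS algorithm, and they appeal to an exact embedding in dimension $n-2$. For general distances, that embedding requires adding a constant to the squared distances (Lingoes, 1971).

We treat the three standard spectral constructions (Chen et al., 2009). The representations $Z_1,\dots,Z_n$ are vectors whose Gram matrix is
$$
G=B_+,\qquad G=|B|,\qquad\text{or}\qquad G=B-\lambda_{\min}(B)J. \tag{2.1}
$$
The first choice is classical MDS with all positive eigenvalues retained, and the third is the construction of Lingoes. All three are isometric when an isometric representation exists.

With $y_i=2Y_i-1$, FD-SVM takes any minimizer $(w,b)$ of
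$$
\tfrac12\|w\|^2+\Gamma\sum_{i\le n_\ell}\big\{1-y_i(\langle w,Z_i\rangle+b)\big\}_+
$$
and predicts $\hat Y_j=\mathbb 1\{\langle w,Z_j\rangle+b>0\}$. We allow two ways of choosing $\Gamma$.

**(C2)** The parameter $\Gamma\in(0,\infty)$ is either a deterministic function of $(n_\ell,n)$, or an arbitrary function of the data that is bounded below by a constant $\Gamma_0>0$.

## 3 Lower Bounds

Throughout this section, $d\ge14$ and
$$
\gamma=\frac{d-13}{12d}.
$$

### 3.1 Distortion of MDS

A bounded $n\times n$ matrix of squared Euclidean distances has nuclear norm $O(n)$. Our first theorem shows that $Q$ exceeds this order by a power of $n$, and that this remains true if most of the sample is discarded.

**Theorem 1.** *Assume (C1), and let $0<\nu<\gamma/3$. With probability tending to one,*
$$
\|Q_A\|_*\ge n^{\gamma-3\nu}|A|\qquad\text{for all }A\subset\{1,\dots,n\}\text{ with }|A|\ge n^{1-\nu}.
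$$

Section B contains the proof. The idea is to hold back a small part of the sample. Returning one of these points shortens some shortest paths by about $h$. For a given starting point, the endpoints of those paths lie in a tube of width about $h^{1/6}$, whose mass is about $h^{(d-1)/6}$. The returned points are independent, and they generate nuclear norm of order at least $h\cdot h^{-(d-1)/12}=n^{\gamma}$ per row, up to a factor $n^{o(1)}$.

Since Theorem 1 holds for all large sets at once, it applies to the set of points with short representations.

**Corollary 1.** *Under the conditions of Theorem 1, for each choice in (2.1), the following hold with probability tending to one:*

1. *fewer than $n^{1-\nu}$ indices $i$ satisfy $\|Z_i\|^2<n^{\gamma-3\nu}/5$;*
2. *$\sum_{j\ne i}\langle Z_i,Z_j\rangle^2\le Cn$ for every $i$.*

*In particular, $\|Z_i-Z_j\|^2\ge n^{\gamma-3\nu}/5$ for all but $o(n^2)$ pairs, while $\max_{i,j}Q_{ij}\le C$.*

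The proof is at the end of Section B. Thus the representations become long and nearly orthogonal. The inner products between distinct points, which carry the cluster information, remain of order one.

### 3.2 Excess Risk

In this geometry, the term $\langle w,Z_j\rangle$ is small at most unlabeled points, and the intercept can determine the prediction.

**Theorem 2.** *Assume (C1) and (C2), take any choice in (2.1), and let $n\to\infty$ with $n_\ell=o(n^{\gamma/6})$. With probability at least $1/4-o(1)$, FD-SVM gives the same label to all but at most $n^{1-\gamma/3}$ unlabeled points. Under the cluster assumption, it follows that*
$$
\liminf_{n\to\infty}\mathcal E_n\ \ge\ \frac{\epsilon_0}{4}\min_{y\in\{0,1\}}P\{X\in\mathcal T,\ Y^*(X)=y\}.
$$

Theorem 2 is proved in Section C. The labeled sample size may be fixed or may diverge. If the clusters contain both classes with positive probability, the theorem excludes every bound
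$$
\mathcal E_n\le u(n_\ell)+v(n_\ell,n)
$$
in which $u(n_\ell)\to0$ as $n_\ell\to\infty$ and $v(n_\ell,n)\to0$ as $n\to\infty$. Hence Theorem 3 of Tan and Zang (2026) does not extend to these versions of FD-SVM, even with slower rates. Increasing the fixed power $\alpha$, lowering the density between the clusters, or removing the label noise within them does not change this conclusion.

### 3.3 Comparison with the True Distance

The next example separates the effect of estimation from that of the population geometry.

**Example 1** (The round sphere). Let $X$ be uniform on $\mathbb S^d$ and let $\eta(x)=(1+x_1)/2$. Take the caps $\{x_1\ge1/2\}$ and $\{x_1\le-1/2\}$ as clusters. Let $\alpha>2$, which includes the default $\alpha=4$ of Tan and Zang (2026). Then $d_{\mathcal M,\alpha}(x,y)^2$ is a constant multiple of
$$
\big(1-\tfrac2\pi\arcsin\langle x,y\rangle\big)^{2/\alpha}.
$$
All Taylor coefficients of $1-(1-t)^{2/\alpha}$ of positive order are positive. Those of $\arcsin t$ are nonnegative, with a positive linear term. Therefore
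$$
d_{\mathcal M,\alpha}(x,y)^2=K(x,x)+K(y,y)-2K(x,y),\qquad K(x,y)=\sum_{l\ge1}c_l\langle x,y\rangle^l, \tag{3.1}
$$
where $c_l>0$ and $\sum_lc_l<\infty$.

With the true distance, MDS is thus isometric, and FD-SVM is the kernel SVM with kernel $K$. Because of the intercept, we may replace $K$ by $1+K$, which is universal by the Stone–Weierstrass theorem. An SVM with intercept and a continuous universal kernel on a compact space is consistent if $\lambda=(2n_\ell\Gamma)^{-1}$ satisfies $\lambda\to0$ and $n_\ell\lambda^2/\log n_\ell\to\infty$ (Steinwart, 2005).

Now take $\Gamma=n_\ell^{-3/4}$ and let $n_\ell\to\infty$ with $n_\ell=o(n^{\gamma/6})$. The excess risk tends to zero with the true distance. By Theorem 2, it stays bounded away from zero with the estimated distance.

In this example, a smaller target dimension does preserve distances. Let $Z_i^{(p)}$ be the classical MDS representations that use at most the $p\le n$ largest positive eigenvalues, and put
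$$
\mathrm{Err}(p)=\frac1{n^2}\sum_{i,j}\Big|\,\|Z_i^{(p)}-Z_j^{(p)}\|^2-d_{\mathcal M,\alpha}(X_i,X_j)^2\Big| .
$$

**Proposition 1.** *In Example 1, if $p\to\infty$ and $p\le n^{a}$ for some $a<2/(3d)$, then $\mathrm{Err}(p)\to0$ in probability. For every distribution satisfying (C1), if $p\ge n^{a}$ for some $a>1-\gamma$, then $\mathrm{Err}(p)\to\infty$ in probability.*

The proof is in Section D.

## 4 Discussion

Uniform consistency of the estimated Fermat distance does not justify full-dimensional spectral MDS. For $d\ge14$, the estimation errors accumulate over the coordinates and make FD-SVM inconsistent. Proposition 1 suggests treating the target dimension as a regularization parameter.

The results are asymptotic and do not conflict with the experiments of Tan and Zang (2026), which use at most a few thousand points. Theorem 2 also does not cover MDS by stress minimization, an SVM without intercept, or labeled samples that are exactly balanced by design.

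We do not claim that the threshold $14$ or the exponent $\gamma$ is sharp. Both come from the rate $h^{1/3}$ in Lemma 1. Heuristically, errors of size $h^{1-\chi}$ would give tubes of width $h^{(1-\chi)/2}$ and squared norms of order $h^{-(1-\chi)(d-5)/4}$. We therefore conjecture that the collapse occurs for all $d\ge6$.

# Supplementary Material

## A A uniform rate for the estimated distance

We use Theorems 2.2 and 2.4 of Howard and Newman (2001) in the following form. Consider a unit-rate Poisson process on $\mathbb R^d$, $d\ge2$, in which a step from $z$ to $z'$ has weight $\|z-z'\|^\alpha$. Fix $\epsilon>0$, and take a segment of length $\ell$. Outside an event whose probability decays faster than every power of $\ell$, the lightest path between the Poisson points nearest to the ends of the segment has two properties:

- its weight is within $\ell^{1/2+\epsilon}$ of $\mu\ell$;
- it stays within $\ell^{3/4+\epsilon}$ of the segment.

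By compactness, the Euclidean distance, the geodesic distance and $\rho$ agree on $\mathcal M$ up to constant factors. Put $s=h\log n$.

**Lemma 1.** *Assume (C1). Let $0<\nu<1/3$ and $S=\{X_1,\dots,X_{n'}\}$, where $(1-h)n\le n'\le n$. With probability tending to one:*

*(i) every Euclidean ball of radius $s$ centered on $\mathcal M$ contains between $1$ and $C(\log n)^d$ points of $S$;*

*(ii) for all $x,y\in\mathcal M$, every step of a minimizing path for $\tau_S(x,y)$ has length at most $Cs$;*

*(iii) $\sup_{x,y\in\mathcal M}|\tau_S(x,y)-\rho(x,y)|\le h^{1/3-\nu}$.*

*Proof.* Fix an $(s/2)$-net of $\mathcal M$ with $O(n)$ points. The balls of radii $s/2$ and $2s$ around net points have expected counts of order $(\log n)^d$. Chernoff's inequality and a union bound give (i).

Mark points at spacing at most $s$ on a shortest geodesic from $x$ to $y$. Replace each interior mark by a point of $S$ within distance $s$. This gives
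$$
\tau_S(x,y)\le Ch^{1-\alpha}s^{\alpha-1}(\|x-y\|+s). \tag{A.1}
$$
If $\|x-y\|/s$ exceeds a large constant, the right side is less than the cost of the single step from $x$ to $y$. This proves (ii).

For (iii), put $t=h^{1/3}$ and $\zeta=th^{-\nu/2}$. First fix net points $x,y$ with $t/2\le\rho(x,y)\le3t$, and let $V$ be the $\rho$-ball of radius $10t$ around $x$. Use normal coordinates at $x$ for the induced metric. On $V$, the coordinate density of $X$ is $f(x)\{1+O(t)\}$, and chord lengths are $1+O(t)$ times coordinate distances. Moreover,
$$
\rho(x,y)=\mu f(x)^{-(\alpha-1)/d}\,|y|\,\{1+O(t)\},
$$
where $|y|$ is the coordinate norm.

Extend the sample to an infinite sequence, and stop it at Poisson times with means $(1\pm t)n$. Except with probability $O(e^{-cnt^2})$, these times bracket $n'$. After thinning the smaller process and enlarging the larger one, $S\cap V$ lies between the restrictions to $V$ of two homogeneous Poisson processes on $\mathbb R^d$, with intensities $nf(x)(1\pm Ct)$.

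Rescale these processes and apply the Howard–Newman estimates with $\ell\asymp t/h$ and $\epsilon=\nu/2$. The optimal path of the sparser process stays in $V$. In both processes, the optimal cost differs from $\rho(x,y)$ by
$$
O\big\{t^2+h(t/h)^{1/2+\nu/2}\big\}=o(t\zeta).
$$
The Poisson points nearest to $x$ and $y$ are within $s$ of them, except with probability $O\{e^{-c(\log n)^d}\}$. A step of length $O(s)$ costs $O\{h(\log n)^\alpha\}=o(t\zeta)$. A union bound now gives two statements, simultaneously for all such net pairs.

- Some path with all vertices in $S$, and with ends within $s$ of $x$ and $y$, costs at most $(1+\zeta)\rho(x,y)$.
- Every path with all vertices in $S\cap V$, and with ends within $s$ of $x$ and $y$, costs at least $(1-\zeta)\rho(x,y)$.

Now let $x,y$ be arbitrary. If $\rho(x,y)<t$, then (iii) follows from (A.1). Otherwise, divide a minimizing $\rho$-geodesic into pieces with lengths in $[t,2t]$ and move the division points to the net. Join the paths from the first statement by $O(1/t)$ steps of length $O(s)$. This yields $\tau_S(x,y)\le\rho(x,y)+O(\zeta)$.

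For the reverse inequality, remove the first and last steps of a minimizing path. Cut the rest whenever it first reaches $\rho$-distance at least $t$ from the start of the current piece. By (ii), the second statement applies to each complete piece and the net points nearest to its ends. The piece therefore costs at least $1-2\zeta$ times the $\rho$-distance between its ends. Summing gives $\tau_S(x,y)\ge(1-2\zeta)\{\rho(x,y)-2t\}$. Since $t\le\zeta=o(h^{1/3-\nu})$, part (iii) follows. ∎

## B Proofs of Theorem 1 and Corollary 1

Let $n$ be large. For a small constant $c_0>0$ and a large constant $C_0$, set
$$
\delta=n^{-\nu},\qquad r=c_0h^{\nu},\qquad \varepsilon=h^{1/3-\nu},\qquad L=(\log n)^{\alpha d+d^2},
$$
$$
m=\lfloor n\delta^2rh/L^2\rfloor,\qquad v=rh^{d-1}/L,\qquad \beta=mv,\qquad \kappa=C_0(\varepsilon/r)^{(d-1)/2}.
$$
Then $s\ll\varepsilon\ll r$, $m\to\infty$, $m\le\min(hn,\delta n/2)$, and $\beta\sim\delta^2r^2/L^3$. Substitution gives
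$$
\Lambda_0:=\frac{\delta^2r^2h}{L^3\sqrt\kappa}\asymp L^{-3}\,n^{\gamma-\nu(5d+3)/(2d)}\gg n^{\gamma-3\nu}. \tag{B.1}
$$
In particular $\Lambda_0\to\infty$, which implies $\kappa\le\beta$.

Let $S$ consist of the first $n'=n-m$ points. Call the remaining points $U_1,\dots,U_m$ the *reserve*. Let $\Omega$ be the event of Lemma 1 for $S$; it is independent of the reserve.

Call a pair $x,y\in S$ *far* if $\rho(x,y)\ge4r$. On $\Omega$, part (i) shows that a $\rho$-ball of radius $4r$ contains at most $Cr^dn=Cc_0^d\delta n$ points of $S$. We choose $c_0$ so that this number is at most $\delta n/4$. For a far pair, define the set of useful insertion sites
$$
I(x,y)=\big\{u\in\mathcal M:\ \rho(x,u)\ge r,\ \rho(u,y)\ge r,\ \tau_S(x,u)+\tau_S(u,y)\le\tau_S(x,y)-h/L\big\}.
$$
Write $P_X$ for the law of $X$.

**Lemma 2.** *On $\Omega$, for large $n$:*

*(a) $P_X\{I(x,y)\}\ge v$ for every far pair;*

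*(b) for each $x\in S$ and $u\in\mathcal M$, at most $\kappa n$ points $y\in S$ are far from $x$ and satisfy $u\in I(x,y)$.*

*Proof.* (a) Take a self-avoiding minimizing path from $x$ to $y$. Along it, $\rho(x,\cdot)$ changes by $O(s)$ per step. For any large constant $C'$, we can therefore select at least $cr/s$ vertices whose values of $\rho(x,\cdot)$ lie in $[3r/2,5r/2]$ and differ pairwise by at least $C's$.

By Lemma 1(i), the path leaves the ball of radius $s$ around a selected vertex within $C(\log n)^d$ steps. One of these steps, say $(z,z')$, has length $\ell$ with
$$
ch(\log n)^{1-d}\le\ell\le Cs .
$$
Choose $c_1>0$ with $2(1/2+2c_1)^\alpha<1$, which is possible because $\alpha>1$. Every $u\in\mathcal M$ within $c_1\ell$ of the geodesic midpoint of $z$ and $z'$ satisfies
$$
\|z-u\|^\alpha+\|u-z'\|^\alpha\le2(1/2+2c_1)^\alpha\ell^\alpha .
$$
Inserting such a point saves at least $ch^{1-\alpha}\ell^\alpha\ge h/L$. It lies within $O(s)$ of the selected vertex, so it belongs to $I(x,y)$. For large $C'$, the balls obtained from different selected vertices are disjoint. Their total mass is at least
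$$
c\,(r/s)\,h^d(\log n)^{-d(d-1)}\ge v .
$$

(b) If $u\in I(x,y)$, then Lemma 1(iii) gives
$$
\rho(x,u)+\rho(u,y)\le\rho(x,y)+3\varepsilon. \tag{B.2}
$$
Work in the Riemannian metric that defines $\rho$. Its sectional curvatures are at least $-a^2$ for some $a>0$. Fix a minimizing geodesic from $u$ to $x$, with initial unit vector $-\xi$. Suppose a minimizing geodesic from $u$ to $y$ starts at angle $\vartheta$ from $\xi$. Let $x'$ and $y'$ be the points at distance $r$ from $u$ on these two geodesics.

Toponogov's hinge theorem (Cheeger and Ebin, 1975, Theorem 2.2) bounds $\rho(x',y')$ by the third side of the same hinge in constant curvature $-a^2$. Thus
$$
\cosh\{a\rho(x',y')\}\le\cosh(2ar)-\sinh^2(ar)(1-\cos\vartheta),
$$
and so $\rho(x',y')\le2r-cr\vartheta^2$. The triangle inequality and (B.2) give $\vartheta\le C\sqrt{\varepsilon/r}$.

Hence $y$ lies within $C\sqrt{\varepsilon/r}$ of the curve $\{\exp_u(t\xi):0\le t\le\operatorname{diam}_\rho\mathcal M\}$, which does not depend on $y$. This tube is covered by $C(\varepsilon/r)^{(d-1)/2}s^{-d}$ balls of radius $s$. Lemma 1(i) proves (b) when $C_0$ is large. ∎

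The next lemma bounds the average effect of the whole reserve.

**Lemma 3.** *For distinct $i,j\le n'$,*
$$
E\,\frac{\tau_S(X_i,X_j)-\tau(X_i,X_j)}{\tau(X_i,X_j)}\le\frac{Cm}{n}.
$$

*Proof.* Condition on $X_i$, $X_j$ and the unordered set of the other $n-2$ points, and fix a self-avoiding minimizing path in the pooled sample. The reserve is then a uniformly random $m$-subset of those $n-2$ points. Delete its members from the path.

A maximal run of $l$ deleted vertices merges $l+1$ steps. By convexity, the merged step costs at most $(l+1)^{\alpha-1}$ times their total cost. A given window of $l$ consecutive interior vertices is deleted with probability at most $(2m/n)^l$, and each step is involved in at most $l+1$ such windows. The expected relative increase is therefore at most
$$
\sum_{l\ge1}(l+1)^\alpha(2m/n)^l\le Cm/n. \qquad∎
$$

**Proof of Theorem 1.**

*Step 1: a test matrix.* Condition on $S$ and suppose $\Omega$ holds. Let $F$ be the $n'\times n'$ indicator matrix of far pairs. For $u\in\mathcal M$, define a symmetric matrix $M_u$ by
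$$
(M_u)_{ij}=\frac{v\,\mathbb 1\{u\in I(X_i,X_j)\}}{P_X\{I(X_i,X_j)\}}
$$
for far pairs, and $(M_u)_{ij}=0$ otherwise. By Lemma 2, its entries lie in $[0,1]$ and its row sums are at most $\kappa n$. Also, $EM_{U_1}=vF$. Put
$$
H=\sum_{k\le m}M_{U_k},\qquad W=H-\beta F .
$$

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) concerns independent, centered, symmetric $n'\times n'$ matrices $\Xi_k$ with $\|\Xi_k\|\le R$ and $\|\sum_kE\,\Xi_k^2\|\le\sigma^2$. It states that
$$
P\Big(\big\|\textstyle\sum_k\Xi_k\big\|\ge t\Big)\le2n'\exp\Big\{-\frac{t^2}{2(\sigma^2+Rt/3)}\Big\}.
$$
We apply it to $\Xi_k=M_{U_k}-vF$. The norm of a symmetric matrix with nonnegative entries is at most its largest row sum, so we may take $R=2\kappa n$. Moreover, $E\,\Xi_1^2\preceq EM_{U_1}^2$, and
$$
\sum_l(EM_{U_1}^2)_{il}=E\sum_j(M_{U_1})_{ij}\sum_l(M_{U_1})_{jl}\le vn\cdot\kappa n .
$$
Thus we may take $\sigma^2=\beta\kappa n^2$.

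Let $\theta=2/\alpha\in(0,2)$ and $Q^S_{ij}=\tau_S(X_i,X_j)^\theta$. Given $S$, these entries are fixed and lie in $[0,C]$. The same argument therefore applies to the entrywise product $W\circ Q^S$. Since $\kappa\le\beta$, with probability tending to one,
$$
\max\big(\|W\|,\|W\circ Q^S\|\big)\le\omega:=Cn\sqrt{\beta\kappa}\,\log n. \tag{B.3}
$$

*Step 2: the effect of the reserve.* For $i,j\le n'$, put $N_{ij}=Q^S_{ij}-Q_{ij}\ge0$. We use the elementary bounds
$$
\min(\theta,1)\,t\le1-(1-t)^\theta\le2t,\qquad0\le t\le1 .
$$
If $H_{ij}>0$, some reserve point lies in $I(X_i,X_j)$. For this pair, $\tau\le\tau_S-h/L$ and $r\le\tau_S\le C$. The lower bound gives $N_{ij}\ge c\,\tau_S^{\theta-1}h/L$, and $\tau_S^{\theta-1}\ge cr$ because $\theta<2$. Hence
$$
N_{ij}\ge g:=crh/L\qquad\text{whenever }H_{ij}>0. \tag{B.4}
$$
On $\Omega$, the upper bound gives $N_{ij}\le C(\tau_S-\tau)/\tau$ for $i\ne j$. By Lemma 3 and Markov's inequality, with probability tending to one,
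$$
\sum_{i,j\le n'}N_{ij}\le mn\log n=o(g\delta^2n^2). \tag{B.5}
$$

*Step 3: duality.* Suppose that $\Omega$, (B.3) and (B.5) hold. The rest of the argument is deterministic. Let $A\subset\{1,\dots,n'\}$ satisfy $|A|\ge\delta n/2$, and write $[M]_A=\sum_{i,j\in A}M_{ij}$.

The choice of $c_0$ gives $[F]_A\ge|A|^2/2$. Therefore $[H]_A\ge\beta|A|^2/2-\omega|A|$. By (B.4) and (B.5),
$$
[W\circ N]_A\ \ge\ g[H]_A-\beta\sum_{i,j\le n'}N_{ij}\ \ge\ \tfrac14g\beta|A|^2-g\omega|A| .
$$
On the other hand, (B.3) and the duality of the operator and nuclear norms give
$$
[W\circ N]_A=[W\circ Q^S]_A-\operatorname{tr}(W_AQ_A)\le\omega|A|+\omega\|Q_A\|_* .
$$
Combining the two inequalities and using $g\le1$, we obtain
$$
\frac{\|Q_A\|_*}{|A|}\ge\frac{g\beta|A|}{4\omega}-2\ge\frac{cg\delta}{\log n}\sqrt{\frac\beta\kappa}-2\ge c\Lambda_0-2 .
$$

Finally, let $A\subset\{1,\dots,n\}$ satisfy $|A|\ge\delta n$. Removing the reserve indices leaves at least half of $A$ and does not increase the nuclear norm. The theorem follows from (B.1). ∎

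**Proof of Corollary 1.** By Lemma 1, with probability tending to one the entries of $Q$ and $B$ are bounded by a constant. Since $Q_{ij}=B_{ii}+B_{jj}-2B_{ij}$, we have $\|Q_A\|_*\le2\|B_A\|_*+C|A|$.

For each choice in (2.1), both $G$ and $G-B$ are positive semidefinite. Hence $\|B_A\|_*\le\operatorname{tr}G_A+\operatorname{tr}(G-B)_A$, and
$$
\|Q_A\|_*\le4\sum_{i\in A}\|Z_i\|^2+C|A| .
$$
If the set $A=\{i:\|Z_i\|^2<n^{\gamma-3\nu}/5\}$ had at least $n^{1-\nu}$ elements, this would contradict Theorem 1 for large $n$. This proves the first claim.

For $G=B_+$ or $G=|B|$, we have $(G^2)_{ii}\le(B^2)_{ii}\le Cn$. For the third choice, $|\lambda_{\min}(B)|\le Cn$, so the off-diagonal entries of $G$ are bounded. This proves the second claim.

By the second claim, only $o(n^2)$ pairs satisfy $|G_{ij}|>n^{\gamma-3\nu}/10$. The statement about distances follows from $\|Z_i-Z_j\|^2=G_{ii}+G_{jj}-2G_{ij}$. ∎

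## C Proof of Theorem 2

The norms $\|Z_i\|$ may vary widely and may be correlated with the labels. The following lemma prevents cancellation without any information about their distribution.

**Lemma 4.** *If $\xi_1,\dots,\xi_{2k}$ are exchangeable nonzero real random variables, then*
$$
P\Big(\Big|\sum_{i\le k}\xi_i\Big|\ge\frac1{2k}\sum_{i\le k}|\xi_i|\Big)\ge\frac14 .
$$

*Proof.* By exchangeability, it suffices to fix the values and sum over a uniformly random $k$-subset of the indices. The claim is immediate if all values have the same sign.

Otherwise, rescale so that $\max_i|\xi_i|=1$. Choose an index attaining the maximum and an index whose value has the opposite sign. With probability $k/(2k-1)>1/2$, the subset contains exactly one of the two. Exchanging them pairs off these subsets and changes the sum by more than $1$. In each pair, at least one sum exceeds $1/2$ in absolute value. The sum of the absolute values is at most $k$, which proves the claim. ∎

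**Proof of Theorem 2.** Write $k=n_\ell$ and $\Lambda=n^{\gamma/2}/5$, so that $k^3=o(\Lambda)$. Apply Corollary 1 with $\nu=\gamma/6$. The matrix $G$ is a permutation-equivariant function of the covariates. Let $R$ be the off-diagonal part of its labeled block. By exchangeability,
$$
P\Big(\min_{i\le k}G_{ii}<\Lambda\Big)\le kn^{-\gamma/6}+o(1)\to0,\qquad\|R\|\le\|R\|_F=O_P(k).
$$
With probability tending to one, the labeled block therefore has diagonal entries at least $\Lambda$ and smallest eigenvalue at least $\Lambda/2$. We work on this event and on the event of Corollary 1.

*The linear part is small.* The Karush–Kuhn–Tucker conditions give $a_i\in[0,\Gamma]$ with
$$
w=\sum_{i\le k}a_iy_iZ_i,\qquad\sum_{i\le k}a_iy_i=0 .
$$
The margin $y_i(\langle w,Z_i\rangle+b)$ is at least $1$ when $a_i<\Gamma$, and at most $1$ when $a_i>0$. Consequently,
$$
\frac\Lambda2\|a\|^2\le\|w\|^2=\sum_{i\le k}a_iy_i(\langle w,Z_i\rangle+b)\le\sqrt k\,\|a\| ,
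$$
so $\|a\|\le2\sqrt k/\Lambda$. Put $q_i=\sum_{j\le k}R_{ij}a_jy_j$. By the Cauchy–Schwarz inequality and Corollary 1,
$$
\max_{i\le k}|q_i|=O_P(k^{3/2}/\Lambda)=o_P(1/k),\qquad
\sum_{j>k}\langle w,Z_j\rangle^2\le Cnk\|a\|^2\le\frac{Cnk^2}{\Lambda^2}. \tag{C.1}
$$

*The intercept is often larger.* For $i\le2k$, put $\omega_i=\min(\bar\Gamma,1/G_{ii})$. Here $\bar\Gamma=\Gamma$ in the first case of (C2), and $\bar\Gamma=\Gamma_0$ in the second. In both cases, on our event and for large $n$, we have $\omega_i=\min(\Gamma,1/G_{ii})$ for all $i\le k$.

The variables $y_i\omega_i$, $i\le2k$, which include $k$ unobserved labels, are nonzero and unconditionally exchangeable. By Lemma 4, with probability at least $1/4$,
$$
\Big|\sum_{i\le k}y_i\omega_i\Big|\ge\frac1{2k}\sum_{i\le k}\omega_i. \tag{C.2}
$$

Suppose that $|q_i+b|\le1/(3k)$ for all $i\le k$. The $i$th margin equals $a_iG_{ii}+y_i(q_i+b)$, so the optimality conditions force
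$$
a_i=\min\Big\{\Gamma,\ \frac{1-y_i(q_i+b)}{G_{ii}}\Big\}.
$$
It follows that $|a_i-\omega_i|\le\omega_i/(3k)$. Since $\sum_ia_iy_i=0$, this contradicts (C.2). Together with the first part of (C.1), we conclude that $|b|\ge1/(4k)$ with probability at least $1/4-o(1)$.

*The predictions.* On this event, the second part of (C.1) bounds the number of $j>k$ with $|\langle w,Z_j\rangle|\ge|b|$ by
$$
Cnk^4/\Lambda^2=o(n^{1-\gamma/3}).
$$
All other unlabeled points receive the label $\mathbb 1\{b>0\}$. This proves the first assertion.

For both values of $y$, the proportion of unlabeled points in $\mathcal T\cap\{Y^*=y\}$ converges in probability to $P\{X\in\mathcal T,Y^*(X)=y\}$. On the event above, all but $o(n)$ points in one of these two sets receive a label different from $Y^*$. Each has $|2\eta-1|>\epsilon_0$. Taking expectations gives the bound on $\mathcal E_n$. ∎

## D Proof of Proposition 1

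Let $G^{(p)}$ be the Gram matrix of the $Z_i^{(p)}$. It is a positive semidefinite matrix of rank at most $p$ that is nearest to $B$ in Frobenius norm (Mardia, 1978).

Consider Example 1, and define $B^*$ in the same way as $B$, using the true distance. By (3.1), $B^*\succeq0$ and $\operatorname{tr}B^*\le Cn$. Let $B^*_p$ retain its $p$ largest eigenvalues, and put $t_p=n^{-1}\operatorname{tr}(B^*-B^*_p)$. The terms of (3.1) of degree at most $l$ have rank bounded independently of $n$. The remaining terms contribute trace at most $n\sum_{j>l}c_j$. Hence $t_p\to0$ as $p\to\infty$, uniformly over samples. Moreover,
$$
\|B^*-B^*_p\|_F^2\le\frac{\operatorname{tr}B^*}{p}\,nt_p\le\frac{Cn^2t_p}{p}.
$$

Since $\theta=2/\alpha<1$, we have $|\tau^\theta-\rho^\theta|\le|\tau-\rho|\,\rho^{\theta-1}$ off the diagonal. Also, $E\rho(X_1,X_2)^{2\theta-2}<\infty$. Lemma 1 therefore gives $\|B-B^*\|_F=O_P(nh^{1/3-\nu})$ for every small $\nu>0$.

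The optimality of $G^{(p)}$ implies $\|G^{(p)}-B^*_p\|_F\le2\|B-B^*_p\|_F$, and $G^{(p)}-B^*_p$ has rank at most $2p$. Thus
$$
\frac1n\|G^{(p)}-B^*\|_*\le t_p+C\sqrt{t_p}+O_P\big(\sqrt p\,h^{1/3-\nu}\big).
$$
If $p\to\infty$ and $p\le n^a$ with $a<2/(3d)$, the right side tends to zero for small enough $\nu$. By the spectral decomposition, every symmetric matrix $M$ satisfies
$$
\frac1{n^2}\sum_{i,j}|M_{ii}+M_{jj}-2M_{ij}|\le\frac2n\|M\|_* .
$$
This proves the first assertion.

For the second, the representations are centered and $B_+$ has at most $n$ nonzero eigenvalues. Corollary 1 gives, with probability tending to one,
$$
\frac1{n^2}\sum_{i,j}\|Z_i^{(p)}-Z_j^{(p)}\|^2=\frac2n\operatorname{tr}G^{(p)}\ge\frac{2p}{n^2}\operatorname{tr}B_+\ge c\,p\,n^{\gamma-3\nu-1}.
$$
If $p\ge n^a$ with $a>1-\gamma$, this diverges for small enough $\nu$. The true distances are bounded, so $\mathrm{Err}(p)\to\infty$ in probability. ∎
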